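# Structure and Complexity in Serially Decomposable Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planning problem is *serially decomposable* if its variables can be ordered so that each reacts only to itself and to earlier ones, and no operator leads from a solvable state to an unsolvable one. Such a problem can be solved one subgoal at a time. Bylander asked in 1992 how hard it is to decide solvability in a problem known to have this property. We answer the question. With unary operators the task is polynomial. With two effects per operator it is PSPACE-complete, even if all variables are binary, every operator is its own inverse and has constant size, and the causal graph is acyclic with bounded degree.

For binary variables and invertible operators, we then relate complexity to the paths of the acyclic causal graph. No irreducible plan is longer than the number of directed paths in the graph, however many variables an operator changes. Plan existence is therefore in NP when there are polynomially many paths, and we show that it is NP-complete already on polytrees of indegree five. It is polynomial when the number of paths from the sources to each variable is bounded by a constant.

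## 1. Introduction

An old strategy for planning is to achieve subgoals one after another. Korf (1985) identified a structural property, serial decomposability, under which the strategy is complete. For each variable and value, one stores a macro-operator that puts the variable right and restores the variables treated before it. The resulting table has polynomially many entries and solves every solvable state. Rubik's Cube is the standard example.

The existence of the table does not tell us whether the structure makes a problem computationally easier. Bylander (1992) showed that recognizing serial decomposability is PSPACE-complete. He left open how hard it is to decide solvability when the property is *known* to hold.

Brafman and Domshlak (2003) single this out as a major open problem and relate it to causal graphs. They observe that unary operators with an acyclic causal graph satisfy the ordering condition, and that plan existence for them is NP-hard. Jonsson, Jonsson and Lööw (2014) later proved it PSPACE-complete. However, Bylander's definition also requires the solvable states to be closed under the operators. This requirement is what makes it safe to work on one subgoal at a time, and those reductions do not provide it.

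We settle the question with the closure requirement included. We also show that the parameter that Brafman and Domshlak proposed for unary operators, the number of paths in the causal graph, remains meaningful for invertible operators with arbitrarily many effects. Our results are as follows.

- For serially decomposable problems with unary operators, plan existence is polynomial, whatever the domain sizes (Theorem 1).
- With two effects per operator, plan existence is PSPACE-complete. This holds for binary variables, self-inverse operators, at most four literals in the condition of an effect, and causal graphs of bounded degree (Theorem 5).

The remaining results assume binary variables, invertible operators and an acyclic causal graph.

- The length of an irreducible plan is at most the number of directed paths in the causal graph (Theorem 2). The bound is attained on complete DAGs.
- If a constant bounds the number of paths from the sources to any variable, then a macro table can be computed, and plan existence decided, in polynomial time (Theorem 3).
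- If the number of paths is polynomially bounded, plan existence is in NP. It is NP-complete on polytrees of indegree at most five (Theorem 4), a class of graphs on which unary planning is tractable.

Section 2 introduces the formalism and Section 3 treats unary operators. Section 4 deals with causal graphs that have few paths, and Section 5 with general DAGs. Section 6 discusses related work, and Section 7 concludes.

## 2. Basic Formalism and Causal Graphs

A problem instance is a quadruple $\Pi=\langle \mathcal V,\Lambda,\mathit{Init},\mathit{Goal}\rangle$. Here $\mathcal V=\{v_1,\dots,v_n\}$ is a set of variables with finite, explicitly listed domains, $\Lambda$ is a set of operators, and $\mathit{Init}$ and $\mathit{Goal}$ are states, that is, complete assignments. An operator maps states to states. If its conditions fail, it leaves the state unchanged.

A state is *solvable* if some operator sequence leads from it to $\mathit{Goal}$. Such a sequence for $\mathit{Init}$ is a *plan*. A plan is *irreducible* if none of its proper subsequences is a plan. Every shortest plan is irreducible.

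Following Korf (1985) and Bylander (1992), we call $\Pi$ *serially decomposable* if, for some ordering $v_1,\dots,v_n$ of the variables, both of the following hold.

**(D1)** The value of $v_i$ after applying an operator depends only on the operator and on the previous values of $v_1,\dots,v_i$.

**(D2)** Every operator maps solvable states to solvable states.

### 2.1 Operators and Causal Graphs

We consider two kinds of operators. A *unary* operator changes one variable from a given value to another, provided that some other variables have given values. These are its *prevail conditions*.

A *toggle* operator acts on binary variables and is a set of *effects* $(v,C)$. The *condition* $C$ is a conjunction of literals on variables other than $v$. All conditions are evaluated in the current state, and then $v$ is flipped once for each effect $(v,C)$ whose condition holds. We identify truth values with the elements of $\mathbb F_2$ and write $[C]$ for the value of $C$. An operator $A$ thus acts by

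$$v\;\leftarrow\; v+f_{A,v},\qquad f_{A,v}=\sum_{(v,C)\in A}[C]. \tag{1}$$

The *causal graph* has an edge from $u$ to $v$ if $u$ occurs in a prevail condition of a unary operator that changes $v$, or in the condition of an effect on $v$. Two variables are not joined merely because one operator changes both. We write $\mathsf{pred}(v)$ for the parents of $v$. When the graph is acyclic, we number the variables topologically, and (D1) holds.

A *toggle instance* has binary variables, toggle operators and an acyclic causal graph. Such instances need no separate promise of decomposability.

**Lemma 1** *The operators of a toggle instance are permutations of the state space, and the instance is serially decomposable. Conversely, every permutation of $\{0,1\}^n$ that satisfies (D1) can be written as a toggle operator whose conditions mention only earlier variables.*

**Proof:** By Eq. 1, the old values of $v_1,v_2,\dots$ can be recovered in this order from the new ones. So each operator is a permutation. Its inverse is one of its powers, which gives (D2).

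Conversely, a permutation satisfying (D1) induces a surjection, hence a bijection, on the assignments to $v_1,\dots,v_i$, for every $i$. For fixed values of $v_1,\dots,v_{i-1}$ it therefore either keeps or flips $v_i$. Every Boolean function is a sum of conjunctions over $\mathbb F_2$. □

Plan existence for toggle instances is in PSPACE, by guessing a plan one step at a time and applying Savitch's theorem.

### 2.2 Macro Tables

In a toggle instance, a *macro for $v_i$* is an operator sequence that, applied to $\mathit{Goal}$, preserves $v_1,\dots,v_{i-1}$ and changes $v_i$. A *macro table* contains one macro for each variable that has one.

**Lemma 2** *Given a macro table, the following procedure reaches $\mathit{Goal}$ from every solvable state. For $i=1,\dots,n$, apply the macro for $v_i$ if $v_i$ differs from its goal value.*

**Proof:** Suppose that the current state is solvable, agrees with $\mathit{Goal}$ on $v_1,\dots,v_{i-1}$, and differs from it on $v_i$. Inverting a sequence that solves this state gives a macro for $v_i$, so the table contains one. Like any operator sequence, that macro is a permutation satisfying (D1). It therefore preserves $v_1,\dots,v_{i-1}$ and flips $v_i$ in *every* state that has the goal values on $v_1,\dots,v_{i-1}$. The resulting state is again solvable. □

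### 2.3 Example

Let $u$ and $v$ be two switches, and let $w$ be a lamp that can only be flipped. One command flips $u$, and also flips $w$ if $v$ is on. Another flips $v$, and also flips $w$ if $u$ is on. The causal graph is $u\to w\leftarrow v$.

Each variable can be changed, and each command undoes itself. Yet only half of the states are solvable, because both commands preserve $w+uv$. A second effect thus lets a variable maintain a function of other variables. Both of our reductions build on this.

## 3. Unary Operators

For unary operators, (D2) makes it possible to test the subgoals separately.

**Theorem 1** *For instances with unary operators and an acyclic causal graph that satisfy (D2), plan existence can be decided in polynomial time.*

**Proof:** We define sets of values $E_1,\dots,E_n$ in topological order. An operator on $v_i$ is *usable* if each of its prevail conditions $v_j=c$ has $c\in E_j$. The set $E_i$ consists of the values that $v_i$ can reach from its goal value by usable operators, disregarding the other variables. A value of $v_i$ is *good* if the goal value can be reached from it in the same sense. All of this is computable by graph search. We claim that a state is solvable if and only if all its values are good.

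*Necessity.* Let $x$ be solvable and fix $i$. From a sequence that solves $x$, keep only the operators on $v_1,\dots,v_{i-1}$. This leads to a state $x'$ that has the goal values on these variables and the same value of $v_i$ as $x$. By (D2), $x'$ is solvable.

Consider a sequence that solves $x'$. By induction on its steps, each $v_j$ with $j<i$ stays in $E_j$, and each operator that changes one of $v_1,\dots,v_i$ is usable. Hence the value of $v_i$ in $x$ is good.

*Sufficiency.* We prove two statements by induction on $i$.

1. If the values of $v_1,\dots,v_i$ are good, then operators on these variables can bring them to any assignment in $E_1\times\dots\times E_i$.
2. All values in $E_i$ are good.

By the induction hypothesis, we can satisfy the prevail conditions of any usable operator on $v_i$ without changing $v_i$, and the earlier variables still have good values afterwards. So we can move $v_i$ to its goal value, move it on to any value in $E_i$, and finally set the earlier variables. This proves (1).

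For (2), let $c\in E_i$. By (1), a state with $v_i=c$ is reachable from $\mathit{Goal}$. This state is solvable by (D2), so $c$ is good by necessity.

The claim follows from (1) with $i=n$. □

Consequently, the known hardness results for unary operators with acyclic causal graphs do not extend to instances satisfying (D2), unless P = NP. To resolve Bylander's question we must look at operators that change several variables.

## 4. Causal Graphs with Few Paths

In this section and the next, all instances are toggle instances. Let $p(v)$ be the number of directed paths that end at $v$, including the path of length zero. Then

$$p(v)=1+\sum_{u\in\mathsf{pred}(v)}p(u).$$

### 4.1 Plan Length

Brafman and Domshlak bound the length of an irreducible unary plan by charging each change of a variable to a change of one of its children. This fails when a variable may change as a side effect of an operator applied for another purpose. We use a parity argument instead.

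**Theorem 2** *In a toggle instance, every irreducible plan has length at most $\sum_v p(v)$, the number of directed paths in the causal graph.*

**Proof:** Let $A_1,\dots,A_L$ be a plan. A vector $z\in\mathbb F_2^L$ selects the subsequence of those $A_t$ with $z_t=1$. Let $X_v^t(z)$ be the value of $v$ after the selected operators among $A_1,\dots,A_t$ have been applied to $\mathit{Init}$. By Eq. 1,

$$X_v^t=\mathit{Init}(v)+\sum_{\tau=1}^{t} z_\tau\, f_{A_\tau,v}\big((X_u^{\tau-1})_{u\in\mathsf{pred}(v)}\big).$$

Each $f_{A,v}$ is a multilinear polynomial in the parents of $v$. By induction along the causal graph, $X_v^t$ is a polynomial in $z$ of degree at most $1+\sum_{u\in\mathsf{pred}(v)}p(u)=p(v)$. The polynomial

$$Q(z)=\prod_{v}\big(1+X_v^L(z)+\mathit{Goal}(v)\big)$$

therefore has degree at most $\sum_v p(v)$. It equals 1 exactly when $z$ selects a plan.

Suppose that $L>\sum_v p(v)$. Then every monomial of $Q$ omits some $z_t$, and so it sums to zero over $\mathbb F_2^L$. The number of vectors that select a plan is thus even. The all-ones vector is one of them, so there is another, and the plan is not irreducible. □

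The bound depends neither on the number of operators nor on how their effects are written. It is attained by the familiar Gray code instance, in which $v_i$ can be flipped exactly when $v_{i-1}=1$ and all variables before $v_{i-1}$ are 0. There $p(v_i)=2^{i-1}$, and the shortest plan from $\langle0,\dots,0\rangle$ to $\langle0,\dots,0,1\rangle$ has length $2^n-1$ (Bäckström & Nebel, 1995).

### 4.2 Boundedly Many Paths from the Sources

Let $d$ be the maximum, over all variables $v$, of the number of paths from a source of the causal graph to $v$. Directed trees, in which every node has at most one parent, have $d=1$.

A *hierarchy of macros* is a list of operator sequences, each of which is a single operator or the concatenation of two earlier entries.

**Theorem 3** *For toggle instances, a macro table can be computed as a hierarchy of macros, and plan existence can be decided, in time $n^{O(d)}$ times a polynomial in the size of the instance. Both tasks are also polynomial, on any acyclic causal graph, if every condition has at most one literal.*

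**Proof:** We first linearize the operators and then compute a chain of stabilizers.

*Linearization.* Give each variable $v$ a weight $\omega(v)$. It is the maximum of 1 and of the sums $\sum_{u\text{ in }C}\omega(u)$ over all effects $(v,C)$. By induction, $\omega(v)$ is at most the number of paths from the sources to $v$. If every condition has at most one literal, all weights are 1. So it suffices to prove the time bound with $d=\max_v\omega(v)$.

The weight of a multilinear monomial is the sum of the weights of its variables. There are $N\le(n+1)^d$ monomials of weight at most $d$. Order them by the last variable in which they differ, the monomial that contains it being the larger. Let $e(x)\in\mathbb F_2^N$ list their values in state $x$. This vector determines $x$.

Substitute Eq. 1 into such a monomial $\mu$ and expand. Each term other than $\mu$ arises by replacing some of its variables $v$ with monomials in earlier variables, of weight at most $\omega(v)$. Such a term has weight at most $d$. It precedes $\mu$, because it lacks the last replaced variable and agrees with $\mu$ on all later ones. Hence

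$$e(A(x))=M_A\,e(x)$$

for a lower triangular matrix $M_A$ with unit diagonal. These matrices generate a group $H_0$ that acts on the states.

*Keeping generating sets small.* Order the positions below the diagonal by their distance from it, breaking ties in a fixed way. The *leading position* of a non-identity matrix in $H_0$ is its first nonzero position. Suppose that two generators $I+B$ and $I+B'$ have the same leading position. Their product $I+B+B'+BB'$ is the identity or has a later leading position, since $BB'$ is supported farther from the diagonal.

Replacing one of the two by this product preserves the generated group. We repeat this step and discard identities. After at most $N^2$ replacements per generator, at most $N^2$ generators remain. Note also that $T^{-1}=T^{2^k-1}$ for $T\in H_0$ and $2^k\ge N$, so an inverse costs $O(N)$ multiplications.

*Stabilizers.* Let $H_i$ be the subgroup that preserves the values of $v_1,\dots,v_i$ when applied to $\mathit{Goal}$. The group $H_{i-1}$ permutes the two extensions to $v_i$ of the goal values of $v_1,\dots,v_{i-1}$. Thus $H_i$ has index at most two in $H_{i-1}$.

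If all generators of $H_{i-1}$ lie in $H_i$, the two groups are equal and $v_i$ has no macro. Otherwise, a generator $T\notin H_i$ is a macro for $v_i$. By Schreier's lemma, $H_i$ is then generated by

- $M$ and $T^{-1}MT$, for each generator $M\in H_i$, and
- $T^{-1}M$ and $MT$, for each generator $M\notin H_i$.

We shrink this generating set as above and continue with $i+1$.

Every matrix is obtained as a product of earlier ones, which gives the hierarchy. The matrices also let us apply each macro to a state directly, so Lemma 2 decides plan existence. □

### 4.3 Polytrees

The following observation is used in both reductions. Call a set of variables a set of *switches* if each of them is flipped by an operator of its own, under a satisfiable condition on earlier switches, and this operator changes no other switch.

**Lemma 3** *From any state, the operators of the switches can bring the switches to any assignment.*

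**Proof:** We show by induction on $k$ that the first $k$ switches can be set arbitrarily without changing the later ones. If the $k$-th switch is wrong, set the earlier ones so that its condition holds, and flip it. Then give the earlier ones their required values. □

A DAG is *max-$\delta$-connected* if it has at most $\delta$ directed paths between any two nodes. A *polytree* is a DAG whose underlying undirected graph is a tree. Polytrees are max-1-connected.

**Theorem 4** *Plan existence for toggle instances with max-$\delta$-connected causal graphs is in NP if $\delta$ is polynomially bounded. It is NP-complete for polytrees of indegree at most five.*

**Proof:** Membership follows from Theorem 2, since there are at most $\delta n^2$ paths.

For hardness, let $K_1\wedge\dots\wedge K_m$ be a 3-CNF formula. We first build an instance with polynomially many paths. Its variables are, in this order, $g_1,\dots,g_m$, the variables $u$ of the formula, $G_m,\dots,G_1$, and $y$. We read $g_0$ as the constant 0 and $G_{m+1}$ as the constant 1. The operators are the following.

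- For each $j$, an operator flips $g_j$ if $\bar g_{j-1}$, and flips $G_j$ if $\bar g_{j-1}\wedge G_{j+1}\wedge K_j$. The latter is written as two effects, with conditions $\bar g_{j-1}\wedge G_{j+1}$ and $\bar g_{j-1}\wedge G_{j+1}\wedge\neg K_j$.
- For each $u$, an operator flips $u$ if $\bar g_m$.
- One operator flips $y$ if $G_1$.

All variables are 0 in $\mathit{Init}$, and $\mathit{Goal}$ differs from $\mathit{Init}$ only in $y$. Every reachable state satisfies

$$G_j=\prod_{i=j}^m g_i\,[K_i]\qquad(1\le j\le m). \tag{2}$$

Indeed, a variable $u$ flips only when $g_m=0$, and then all these products are 0. The variable $g_j$ flips only when $g_{j-1}=0$, and then the products for $G_1,\dots,G_{j-1}$ are 0. The product for $G_j$ changes by $[K_j]\,G_{j+1}$, as does $G_j$ itself, and the remaining products do not involve $g_j$.

If $y$ is ever flipped, then $G_1=1$ in a reachable state, and the formula is satisfiable. Conversely, the $g_j$ and the $u$ are switches. By Lemma 3, we can set the $u$ to a satisfying assignment and all $g_j$ to 1, flip $y$, and return the switches to 0. By Eq. 2, this reaches $\mathit{Goal}$.

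The causal graph has indegree at most five. Moreover, $p(g_j)=j$, $p(u)=m+1$, and $p(G_j)\le 4m+3+p(G_{j+1})$, where we take $p(G_{m+1})=0$. Thus $p(y)=O(m^2)$.

We now unfold the graph. For each path $\pi$ ending at $y$, create a variable that is a copy of the first node $v$ of $\pi$. For each effect $(v,C)$ of an operator, give that operator the corresponding effect on this copy, reading each variable $w$ of $C$ from the copy indexed by the path $w\pi$. Copies take the initial and goal values of their originals.

After any operator sequence, every copy equals its original. Every variable has a copy, since it has a path to $y$. So the two instances have the same plans. The new causal graph is a tree directed towards $y$, with $O(m^2)$ nodes and indegree at most five. □

## 5. General DAGs

We now turn to the hardness side of Bylander's question. There are two obstacles. First, operators can be applied in any order and can always be undone, so we cannot punish a wrong move with a dead end. Second, a variable cannot react to later ones, so we cannot feed the result of one computation step back into the next.

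We therefore do not enforce a sequence of steps. As in Section 2.3, we arrange that certain variables, the *registers*, are fixed functions of the switches in all solvable states. One of these functions evaluates a quantified Boolean formula.

**Theorem 5** *Plan existence for toggle instances is PSPACE-complete. This remains true if every operator is its own inverse and has at most two effects, every condition has at most four literals, and the causal graph has bounded degree. In particular, deciding solvability of serially decomposable problems is PSPACE-complete.*

The last sentence refers to toggle instances and, more generally, to any representation that includes them and lets operators be applied in polynomial space.

**Proof:** We reduce from the evaluation of a prenex quantified Boolean formula $\Theta$ with at most three literals per clause (Stockmeyer & Meyer, 1973). We allow $\Theta$ to have free variables, whose values $b$ are part of the input.

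We may assume that each variable occurs in at most three clauses. To achieve this, replace the occurrences of a variable by fresh copies, quantified existentially and innermost, and link the variable and its copies by a cycle of implications.

*Levels.* Writing $\exists$ as $\neg\forall\neg$, we build $\Theta$ from the inside as a sequence of Boolean functions $\Phi_0,\dots,\Phi_m$. We start with $\Phi_0=1$, and each level $i\ge1$ is of one of three kinds.

- A *clause level* for a clause $K$ has $\Phi_i=\Phi_{i-1}\wedge K$. We put $\Psi_i=\neg K$.
- A *negation level* has $\Phi_i=\neg\Phi_{i-1}$.
- A *quantifier level* for a variable $u$ has $\Phi_i=\Phi_{i-1}|_{u=0}\wedge\Phi_{i-1}|_{u=1}$. We put $\Psi_i=\Phi_{i-1}|_{u=0}$.

All clause levels come first, and $\Phi_m$ is the function defined by $\Theta$. The level of a quantified variable is the level that quantifies it, and free variables have level $m+1$. For $j\ge i$, neither $\Phi_j$ nor $\Psi_j$ depends on a variable of level $i$.

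*Variables and operators.* Every variable of $\Theta$ is a switch. Each level $i=0,\dots,m$ has switches $g_i,r_i$ and registers $G_i,R_i$. Clause and quantifier levels also have a switch $s_i$ and a register $S_i$.

Each row of Table 1 defines one operator. Juxtaposition denotes conjunction, and $\bar K$ is the conjunction of the negated literals of $K$. Literals on nonexistent variables are omitted, so $G_{m+1}$ is read as 1.

| Level $i$ | Switch | Flipped if | Register | Flipped if |
|---|---|---|---|---|
| $0,\dots,m$ | $g_i$ | $\bar g_{i-1}\,\bar s_i\,\bar r_i$ | $G_i$ | $\bar g_{i-1}\,\bar s_i\,\bar r_i\,G_{i+1}$ |
| $0$ | $r_0$ | always | $R_0$ | $G_0$ |
| clause $K$ | $s_i$ | always | $S_i$ | $G_i\,\bar K$ |
| clause $K$ | $r_i$ | $g_{i-1}\,r_{i-1}\,s_i$ | $R_i$ | $R_{i-1}\,s_i\,\bar S_i$ |
| negation | $r_i$ | $g_{i-1}\,r_{i-1}$ | $R_i$ | $G_{i-1}\,r_{i-1}\,\bar R_{i-1}$ |
| quantifier for $u$ | $s_i$ | $g_{i-1}\,r_{i-1}\,\bar u$ | $S_i$ | $R_{i-1}\,\bar u$ |
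| quantifier for $u$ | $r_i$ | $g_{i-1}\,r_{i-1}\,s_i\,u$ | $R_i$ | $R_{i-1}\,S_i\,u$ |
| level of variable $u$ | $u$ | $\bar g_{i-1}$ | none | |

*Table 1: The operators for Theorem 5.*

Order the switches by level, and within level $i$ as $u,s_i,r_i,g_i$. After all the switches, place $G_m,\dots,G_0$, and then $R_0,S_1,R_1,\dots,R_m$. Every condition mentions only earlier variables, so this is a toggle instance. The switches satisfy the hypothesis of Lemma 3.

No operator reads a variable that it changes, so each is its own inverse. Every variable has at most four parents and occurs in the conditions of boundedly many operators.

*Consistent states.* Call a state *consistent* if, for all $i$,

$$G_i=g_i\,g_{i+1}\cdots g_m,\qquad S_i=s_i\,G_i\,\Psi_i,\qquad R_i=r_i\,G_i\,\Phi_i. \tag{3}$$

Here $\Psi_i$ and $\Phi_i$ are evaluated at the current values of the variables of $\Theta$. Each assignment to the switches extends to exactly one consistent state. We show in two steps that the operators preserve consistency.

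*Step 1: an operator updates its own register correctly.* In Eq. 3, each register is its switch times a *value* that does not involve that switch. The values are $G_{i+1}$, $G_i\Psi_i$ and $G_i\Phi_i$, respectively. We must check that, in a consistent state, the register's condition equals the switch's condition times this value.

For the first three rows of Table 1 this is immediate. For the others, we use $G_{i-1}=g_{i-1}G_i$ and $R_{i-1}=g_{i-1}r_{i-1}G_i\Phi_{i-1}$. At a clause level,

$$R_{i-1}\,s_i\,\bar S_i=(g_{i-1}r_{i-1}s_i)\cdot G_i\,\Phi_{i-1}\,\bar\Psi_i=(g_{i-1}r_{i-1}s_i)\cdot G_i\Phi_i.$$

At a negation level,

$$G_{i-1}\,r_{i-1}\,\bar R_{i-1}=(g_{i-1}r_{i-1})\cdot G_i\,\bar\Phi_{i-1}=(g_{i-1}r_{i-1})\cdot G_i\Phi_i.$$

At a quantifier level,

$$R_{i-1}\,\bar u=(g_{i-1}r_{i-1}\bar u)\cdot G_i\,\Phi_{i-1}|_{u=0}=(g_{i-1}r_{i-1}\bar u)\cdot G_i\Psi_i,$$

$$R_{i-1}\,S_i\,u=(g_{i-1}r_{i-1}s_i\,u)\cdot G_i\,\Phi_{i-1}|_{u=1}\,\Psi_i=(g_{i-1}r_{i-1}s_i\,u)\cdot G_i\Phi_i.$$

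*Step 2: no other right-hand side of Eq. 3 changes.* The switches $s_i$ and $r_i$ occur only in the expressions for their own registers.

The switch $g_i$ occurs only in expressions of levels $j\le i$, and it flips only when $g_{i-1}=s_i=r_i=0$. The expressions of levels $j<i$ contain the factor $g_{i-1}$, and those for $S_i$ and $R_i$ contain the factors $s_i$ and $r_i$. All of them are 0 before and after the flip.

A variable $u$ of level $i$ influences only expressions of levels $j<i$. These contain the factor $g_{i-1}$, which is 0 whenever $u$ flips.

*The reduction.* Let $\mathit{Goal}$ be the all-zero state, which is consistent. The operators are permutations that preserve the finite set of consistent states, so they preserve its complement as well. Thus every solvable state is consistent. Conversely, by Lemma 3 we can bring all switches of a consistent state to 0, and the only consistent state with these switches is $\mathit{Goal}$. So the solvable states are exactly the consistent ones.

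In $\mathit{Init}$, let the free variables have the values $b$, let $g_m=r_m=G_m=R_m=1$, and let all other variables be 0. Every equation in Eq. 3 holds, except possibly the one for $R_m$, which reads $1=\Phi_m(b)$. Hence a plan exists if and only if $\Theta$ is true under $b$. The construction takes polynomial time, and the instance is serially decomposable by Lemma 1. □

Korf's method is meant to be applied in two stages: build the table once, then use it for many initial states. Unlimited time in the first stage does not remove the difficulty.

**Corollary 1** *Unless PSPACE $\subseteq$ P/poly, the instances of Theorem 5 do not all have macro tables whose macros, as maps on states, are computed by circuits of polynomial size.*

**Proof:** For a language in PSPACE and an input length, the standard reduction gives one formula $\Theta$ whose free variables are the input bits. In our construction, only $\mathit{Init}$ depends on $b$. By Lemma 2, small circuits for the macros would give a small circuit that decides the language on this input length. □

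By Theorem 1, the bound of two effects cannot be lowered. By Theorem 3, conditions with one literal make the problem polynomial. Two literals suffice for hardness if we allow a larger constant number of effects.

**Corollary 2** *Plan existence for toggle instances is PSPACE-complete even if every condition has at most two literals and every operator has a bounded number of effects.*

**Proof:** Start with an instance from Theorem 5, and regard conjunctions as sets of literals. Let $\mathcal D$ consist of the singletons $\{v\}$ for all variables $v$, together with all nonempty sets of literals that occur in the conditions of a single operator. Introduce a variable $h_D$ for each $D\in\mathcal D$, and encode a state by $h_D=[D]$. The encoding is injective.

Fix an operator $A$ and a set $D\in\mathcal D$. Let $D_A$ consist of the literals of $D$ whose variables $A$ can change. For $\ell\in D_A$, let $C_\ell$ be the condition of that change. After $A$, the literal $\ell$ has the value $[\ell]+[C_\ell]$. Multiplying out, the new value of $[D]$ is

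$$[D]+\sum_{\emptyset\ne Z\subseteq D_A}\Big[\bigcup_{\ell\in Z}C_\ell\Big]\cdot[D\setminus Z].$$

Each of the two sets in a summand is empty or belongs to $\mathcal D$. So each summand is an effect on $h_D$ with at most two literals. The resulting operators act on encoded states exactly as the old operators act on states.

Order the new variables by the last variable in $D$, and then by $|D|$. In this order, both sets in a summand precede $D$, so the causal graph is acyclic. Each old variable occurs in boundedly many members of $\mathcal D$, each of bounded size. Hence every new operator has boundedly many effects. □

## 6. Connection with Related Work

### 6.1 Serializable Subgoals

Bylander (1992) proved that every *solvable* instance of a PSPACE problem can be converted into a serially decomposable problem. He also gave a transformation of general instances into problems that may fail the closure condition or lack a unique goal state. Neither construction determines the complexity of solvability under the full definition. To our knowledge, Theorem 5 is the first result that does.

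Brafman and Domshlak (2003) argued, against a hypothesis of Weld (1999), that a known subgoal order need not make planning easy, since plans may be exponentially long. Theorem 5 strengthens this conclusion. Even with a known order and no dead ends, it is intractable merely to decide whether a plan exists.

### 6.2 Causal Graphs and Reversibility

Williams and Nayak (1997) rely on three assumptions: operators are unary, operators are reversible, and the causal graph is acyclic. Related tractability results are due to Jonsson and Bäckström (1998), Helmert (2006), and Chen and Giménez (2010). Theorem 1 is a mild variant of these results, in which (D2) takes the place of reversibility.

It was known that plan existence becomes PSPACE-complete without reversibility (Jonsson et al., 2014), or without acyclicity (Hearn & Demaine, 2005). Theorem 5 shows the same for the remaining assumption, even when only one extra effect is allowed. Here it matters that our causal graph records conditions only. The graph of Knoblock (1994) also joins variables that change together, and so it is acyclic only for unary operators.

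Theorem 2 and the membership part of Theorem 4 are counterparts of Lemma 3 and Theorem 4 of Brafman and Domshlak. Their results allow irreversible operators but require unary ones, while ours allow any number of effects but require invertibility. Their polynomial algorithm for polytrees of bounded indegree has no such counterpart unless P = NP, by Theorem 4. For unary operators, hardness on polytrees is known when the indegree is unbounded (Giménez & Jonsson, 2008).

### 6.3 Algebraic Methods

By Lemma 1, plan existence for toggle instances is an orbit problem for a group of triangular permutations. The last step in the proof of Theorem 2 is the argument behind the Chevalley–Warning theorem (Warning, 1935). The conclusion is in the spirit of Olson's (1969) zero-sum bound for abelian $p$-groups. What we add is the identification of the degree bound with the number of causal paths.

The stabilizer computation in Theorem 3 is the method of Sims (1970), and Luks (1992) gives far more general algorithms for solvable matrix groups. Our contribution there is the linearization in terms of the causal graph.

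Triangular permutations are known to give rise to PSPACE-complete *word* problems (Bartholdi, Figelius, Lohrey, & Weiß, 2020; Wächter & Weiß, 2023). Those problems ask whether a given product acts trivially, whereas we ask whether any product of constant-size operators connects two states. The way our registers are computed, used and erased follows Bennett's (1989) technique for reversible computation.

## 7. Summary and Future Work

Deciding solvability of a serially decomposable problem is polynomial for unary operators with an acyclic causal graph, and PSPACE-complete once operators have two effects. For binary variables and invertible operators, the paths of the causal graph separate three cases.

| Causal graph | Plan existence |
|---|---|
| Boundedly many paths from the sources to each variable | polynomial |
| Polynomially many paths | in NP, and NP-complete on polytrees of indegree five |
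| Arbitrary DAG, even of bounded degree | PSPACE-complete |

Some questions remain open. We do not know the complexity when operators have two effects and conditions have two or three literals. We also do not know it for polytrees of indegree two, three or four. The proof of Theorem 2 shows that a long plan has a shorter subplan, but does not find one, and it would be useful to do so in polynomial time. Finally, that proof depends on binary domains. For larger domains, an operator may permute the values of a variable in a noncommutative way, and a different argument would be needed.
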